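\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\begin{document}

\title{Local Tie-Breaking in the Super-Stable Roommates Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stable roommates problem with ties, a matching is super-stable exactly when it is stable however the ties are broken. We ask how many tie-breaking rules are needed to test this in every instance if the rules are local, that is, if each agent breaks its ties without seeing the preferences of the others. For the complete graph on $n$ vertices, we prove that the answer is $\log\log\log n+\frac12\log\log\log\log n+O(1)$. In contrast, $2^{\Theta(n)}$ local rules are necessary and sufficient to express Kamiyama's polytope, in every instance, as the intersection of the Teo--Sethuraman polytopes of the tie-broken instances. For partially ordered preferences, the first number becomes $\Theta(\log\log n)$ for semiorders and interval orders, $(d/2+o(1))\log n$ for orders of dimension at most a fixed $d\ge 2$, and $(1+o(1))n$ for arbitrary partial orders.
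\end{abstract}

\section{Introduction}

In the stable roommates problem~\cite{GS}, agents must be paired so that no two of them would rather be together than with their partners. When preferences contain ties, the strongest of the usual solution concepts is super-stability~\cite{Irving}. The existence of a super-stable matching can be decided in polynomial time~\cite{IM}, even for partially ordered preferences~\cite{FIM}. There is also a polyhedral theory. For strict preferences in a complete graph, Teo and Sethuraman~\cite{TS} gave a polytope that is non-empty exactly when a stable matching exists. Kamiyama~\cite{K} extended this polytope to super-stability by means of inequalities on dangerous closed walks.

It is well known that a matching is super-stable exactly when it is stable under every way of breaking the ties (see, e.g., \cite{Spieker}). This suggests another route to the polytope of~\cite{K}: break the ties in a few standard ways, and intersect the resulting polytopes of Teo and Sethuraman. How many ways are needed? For matchings in a bipartite graph, four are enough. Each side breaks its ties either by increasing or by decreasing index, and an edge that violates super-stability blocks in one of the four combinations. In the roommates problem there are no sides, and the two ends of an edge have to favor it at the same time without this help.

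In this paper, we answer the question for complete graphs and \emph{local} rules. Under such a rule, the strict preference of an agent may depend on the names of the agents and on its own preference, but on nothing else. A lottery drawn before the preferences are submitted is an example. We prove that the number of local rules needed to recover the super-stable matchings of every instance with ties on $n$ agents is
\[
\log\log\log n+\tfrac12\log\log\log\log n+O(1).
\]
Thus no constant suffices, although fourteen rules are enough for $n\le 2^{1024}$. The same rules recover the polytope defined by the degree and stability constraints of~\cite{K}. Once the inequalities on dangerous walks are included, the answer jumps to $2^{\Theta(n)}$, even if we only want the intersection to be empty whenever there is no super-stable matching. We also treat partial orders. The number of rules needed to recover the super-stable matchings is then of order $\log\log n$ for semiorders and interval orders, of order $\log n$ for every fixed dimension at least two, and asymptotic to $n$ in general. All our lower bounds concern local rules. We claim nothing about tie-breakings chosen with knowledge of the whole instance.

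Matchings that are stable in several given instances were studied by Miyazaki and Okamoto~\cite{MO} and by Gangam, Mai, Raju, and Vazirani~\cite{GMRV}. We know of no earlier work on the number of local rules. The closest notion in order theory is dimension, which counts the linear extensions that one agent needs in order to describe its own preference. Dimension does not explain our bounds, since it is at most two for preferences with ties and at most three for semiorders~\cite{Rab}. However, we borrow several tools from this area. These are the coloring argument for shift graphs~\cite{EH,FHRT}, the lexicographic construction of suitable permutations~\cite{Spencer}, and qualitatively independent sets and partitions~\cite{KS,PT,GKV}. The dimension of interval orders is known to grow doubly logarithmically~\cite{FHRT}, and our upper bound for them is a coordinated form of this fact. Finally, the proof of Lemma~\ref{lem:allwalks} adapts the insertion of even cycles into a walk from~\cite{K}, whose argument follows~\cite{TS}.

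\section{Preliminaries}

Logarithms are to the base $2$, and $[z]\coloneqq\{1,\dots,z\}$. Let $G=(V,E)$ be the complete graph on $V=[n]$, where $n\ge4$ is even. We write $uv$ for the edge $\{u,v\}$, and $E(v)$ for the set of edges containing $v$. For $x\in\mathbb{R}_+^E$ and $F\subseteq E$, let $x(F)\coloneqq\sum_{e\in F}x(e)$. An edge $e$ with $x(e)>0$ is a \emph{support edge}. A \emph{matching} always means a perfect matching $\mu$, and $\mu(v)$ is its edge at $v$.

An \emph{instance} $I$ gives each vertex $v$ a strict partial order $\succ_v$ on $E(v)$. We write $e\succsim_v f$ if $f\succ_v e$ does not hold. Distinct edges that are incomparable under $\succ_v$ are \emph{tied at $v$}. For $\odot\in\{\succ_v,\succsim_v\}$, let $E[\odot\,e]\coloneqq\{f\in E(v)\mid f\odot e\}$ and $E[e\,\odot]\coloneqq\{f\in E(v)\mid e\odot f\}$.

\begin{definition}
An edge $e\notin\mu$ \emph{weakly blocks} a matching $\mu$ if $e\succsim_v\mu(v)$ at both ends $v$ of $e$. A matching with no such edge is \emph{super-stable}. If all the orders are linear, then the instance is \emph{strict}, and we simply say \emph{stable}.
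\end{definition}

We consider the following classes of partial orders.
\begin{itemize}
\item ${\sf Weak}$: the weak orders, i.e., those for which $\succsim$ is transitive. An \emph{instance with ties} is an instance consisting of weak orders. This is the setting of~\cite{K}.
\item ${\sf Int}$: the interval orders. Each element has a closed real interval, and $e\succ f$ exactly when the interval of $e$ lies entirely to the right of that of $f$.
\item ${\sf Semi}$: the semiorders, i.e., the interval orders representable by intervals of length one.
\item ${\sf Dim}_d$: the orders of dimension at most $d$, i.e., the intersections of $d$ linear orders.
\item ${\sf All}$: all partial orders.
\end{itemize}
Let $\mathcal K$ be one of these classes. Each of them contains the linear orders.

\begin{definition}
A \emph{local rule} $R$ for $\mathcal K$ assigns, to each vertex $v$ and each order $\succ$ in $\mathcal K$ on $E(v)$, a linear extension $R(v,\succ)$ of $\succ$. Applying $R$ at every vertex of an instance $I$ with orders in $\mathcal K$ gives a strict instance $R(I)$.
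\end{definition}

A linear order $\pi$ on $E$ defines a local rule for ${\sf Weak}$, under which every tie is ranked according to $\pi$. We call it a \emph{priority rule}.

\begin{definition}
A non-empty list $R_1,\dots,R_k$ of local rules is \emph{complete for $\mathcal K$} if, for every instance $I$ with orders in $\mathcal K$, the super-stable matchings of $I$ are exactly the matchings that are stable in all of $R_1(I),\dots,R_k(I)$. The minimum length of such a list is denoted by $t_{\mathcal K}(n)$.
\end{definition}

Next we recall the polytopes. Let $I$ be an instance with ties. Define ${\bf Q}(I)$ as the set of $x\in\mathbb{R}_+^E$ such that
\begin{align}
x(E(v))&=1 &&(\forall v\in V),\label{eq:deg}\\
x(e)+\sum_{v\in e}x(E[\succ_v e])&\ge1 &&(\forall e\in E).\label{eq:stab}
\end{align}
If a walk enters a vertex $v$ by an edge $e$ and leaves it by an edge $f$ (possibly $f=e$), then $(e,f)$ is a \emph{turn} at $v$. It is \emph{dangerous} if $f\succsim_v e$. Its \emph{weight} is $x(F_v(e,f))$, where
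\[
F_v(e,f)\coloneqq E[e\succsim_v]\cap\big(E[f\succsim_v]\setminus\{f\}\big).
\]
For a dangerous turn, this set is $E[e\succsim_v]\setminus\{f\}$. Consider a closed walk $(v_0,\dots,v_\ell)$ with edges $e_i=v_{i-1}v_i$, where indices are taken modulo $\ell$. It is \emph{dangerous} if all its $\ell$ turns are dangerous. Whether or not it is dangerous, we associate with it the inequality
\begin{equation}\label{eq:walk}
\sum_{i\in[\ell]}x(F_{v_i}(e_i,e_{i+1}))\le\lfloor \ell/2\rfloor .
\end{equation}
Define ${\bf P}(I)$ as the set of $x\in{\bf Q}(I)$ satisfying \eqref{eq:walk} for every dangerous closed walk.

This is the polytope of~\cite{K}, and for strict instances it is that of~\cite{TS} in the form given in~\cite{K}. The definition in~\cite{K} only uses walks that traverse each edge at most $4|E|$ times, but this makes no difference. Indeed, a closed walk that traverses an edge twice in the same direction splits into two shorter closed walks that together have the same turns, and their inequalities imply its own. We use the following results of~\cite{K}, valid for every instance $I$ with ties.
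\begin{description}
\item[(K1)] ${\bf P}(I)$ contains the characteristic vector of every super-stable matching, and it is empty if there is no such matching~\cite[Lemma~1 and Theorem~1]{K}.
\item[(K2)] If $x\in{\bf Q}(I)$, then \eqref{eq:stab} holds with equality for every support edge~\cite[Lemma~2]{K}. We need this only for strict instances, where it goes back to~\cite{AR}.
\end{description}

Our results are the following three theorems. All asymptotics are for $n\to\infty$.

\begin{theorem}\label{thm:weak}
We have
\[
t_{\sf Weak}(n)=\log\log\log n+\tfrac12\log\log\log\log n+O(1).
\]
The upper bound is attained by a complete list of priority rules $R_1,\dots,R_k$ that also satisfies ${\bf Q}(I)=\bigcap_{j}{\bf Q}(R_j(I))$ for every instance $I$ with ties.
\end{theorem}

\begin{theorem}\label{thm:lp}
The following statements hold.
\begin{description}
\item[(i)] There is a list of $O(8^n n\log n)$ priority rules $R_j$ such that ${\bf P}(I)=\bigcap_j{\bf P}(R_j(I))$ for every instance $I$ with ties.
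\item[(ii)] Let $n\ge24$ and $k\le(4/3)^{n/8-2}$. For all local rules $R_1,\dots,R_k$ for ${\sf Weak}$, there is an instance $I$ with ties such that ${\bf P}(I)=\emptyset$ and $\bigcap_j{\bf P}(R_j(I))\neq\emptyset$.
\end{description}
\end{theorem}

\begin{theorem}\label{thm:poset}
The following statements hold.
\begin{description}
\item[(i)] Both $t_{\sf Semi}(n)$ and $t_{\sf Int}(n)$ are $\Theta(\log\log n)$.
\item[(ii)] For every fixed integer $d\ge2$, $t_{{\sf Dim}_d}(n)=(d/2+o(1))\log n$.
\item[(iii)] $n-O(n^{4/5})\le t_{\sf All}(n)\le n-1$.
\end{description}
\end{theorem}

By Lemma~\ref{lem:path} below, the lower bounds in Theorems~\ref{thm:weak} and~\ref{thm:poset} hold even if the rules only have to detect whether a super-stable matching exists.

\section{Proof of Theorem~\ref{thm:weak}}\label{sec:weak}

We begin by reducing completeness, for any of our classes, to a condition on paths with three edges.

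\begin{lemma}\label{lem:path}
For local rules $R_1,\dots,R_k$ for $\mathcal K$, where $k\ge1$, the following are equivalent.
\begin{description}
\item[(a)] The list is complete for $\mathcal K$.
\item[(b)] An instance $I$ with orders in $\mathcal K$ has a super-stable matching whenever $R_1(I),\dots,R_k(I)$ have a common stable matching.
\item[(c)] Let $(a,u,v,b)$ be distinct vertices, and let $\succ_u,\succ_v$ be orders in $\mathcal K$ with $uv\succsim_u ua$ and $uv\succsim_v vb$. Then there is $j\in[k]$ such that $R_j(u,\succ_u)$ ranks $uv$ above $ua$, and $R_j(v,\succ_v)$ ranks $uv$ above $vb$.
\end{description}
\end{lemma}
\begin{proof}
A super-stable matching of $I$ is stable in every $R_j(I)$. If $uv$ weakly blocks $\mu$ in $I$, then (c), applied to the partners $a,b$ of $u,v$, shows that $\mu$ is not stable in some $R_j(I)$. Hence (c) implies (a). Clearly (a) implies (b).

Suppose that (c) fails for $(a,u,v,b)$ and $\succ_u,\succ_v$. We define an instance $I$ by giving linear orders to the other vertices. The first two choices of $a$ are $au$ and $ab$, in this order, and those of $b$ are $bv$ and $ab$. The remaining $n-4$ vertices form pairs of mutual first choices. Let $\mu$ consist of these pairs, $ua$, and $vb$. All vertices except possibly $u,v$ get their first choices, and $uv$ blocks $\mu$ in no $R_j(I)$. Thus $\mu$ is stable in every $R_j(I)$.

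A super-stable matching of $I$ must contain the pairs of mutual first choices. This leaves three possibilities on $\{a,u,v,b\}$. The choice $\{ua,vb\}$ is weakly blocked by $uv$, and the choice $\{ub,va\}$ by $ab$. The choice $\{uv,ab\}$ is weakly blocked by $ua$ or $vb$ unless $uv\succ_u ua$ and $uv\succ_v vb$. In that case, $j=1$ would satisfy (c). Hence $I$ has no super-stable matching, and (b) fails.
\end{proof}

Let $D(k)$ be the number of families of subsets of $[k]$ that are closed under taking subsets. Hansel~\cite{Hansel} proved that $D(k)\le3^{\binom{k}{\lfloor k/2\rfloor}}$. In particular,
\begin{equation}\label{eq:hansel}
\log D(k)=O(2^k/\sqrt k).
\end{equation}
The next lemma is the standard argument for shift graphs~\cite{EH,FHRT}.

\begin{lemma}\label{lem:shift}
Let $s\in\{2,3\}$. Suppose that a set $A(v_1,\dots,v_s)\subseteq[k]$ is given for every increasing $s$-tuple from $[N]$, and that $A(v_1,\dots,v_s)\not\subseteq A(v_2,\dots,v_{s+1})$ whenever $v_1<\dots<v_{s+1}$. Then $N\le D(k)$ if $s=2$, and $N\le2^{D(k)}$ if $s=3$.
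\end{lemma}
\begin{proof}
Let $\mathcal A(v_1,\dots,v_{s-1})$ be the family of all subsets of the sets $A(v_1,\dots,v_{s-1},w)$ with $w>v_{s-1}$. For $v_1<\dots<v_s$, the set $A(v_1,\dots,v_s)$ belongs to $\mathcal A(v_1,\dots,v_{s-1})$ but not to $\mathcal A(v_2,\dots,v_s)$. If $s=2$, then the $N$ families $\mathcal A(v)$ are therefore distinct. If $s=3$, then $\mathcal A(u,v)\ne\mathcal A(v,w)$ for $u<v<w$. Put $\mathfrak A(v)\coloneqq\{\mathcal A(v,w)\mid w>v\}$. For $u<v$, we have $\mathcal A(u,v)\in\mathfrak A(u)\setminus\mathfrak A(v)$. Hence the $N$ sets $\mathfrak A(v)$ are distinct.
\end{proof}

\begin{lemma}\label{lem:weaklower}
$t_{\sf Weak}(n)\ge\log\log\log n+\frac12\log\log\log\log n-O(1)$.
\end{lemma}
\begin{proof}
Let $R_1,\dots,R_k$ be complete. For $a<u<v$, give $u$ the weak order in which $ua$ and $uv$ are tied first and all other edges are tied last. Let $A(a,u,v)$ be the set of indices $j$ such that $R_j$ then ranks $uv$ above $ua$ at $u$. For $a<u<v<b$, Lemma~\ref{lem:path}(c) gives an element of $A(a,u,v)\setminus A(u,v,b)$. Lemma~\ref{lem:shift} and \eqref{eq:hansel} now give $\log\log n=O(2^k/\sqrt k)$, that is,
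\[
k\ge\log\log\log n+\tfrac12\log k-O(1).
\]
In particular, $k\ge\log\log\log n-O(1)$. Substituting this on the right proves the lemma.
\end{proof}

For the upper bound, let $m\coloneqq\lceil\log n\rceil$, and give the vertices distinct labels in $\{0,1\}^m$. For an edge $e$, let $\delta(e)\in[m]$ be the first coordinate in which the labels of its ends differ. Let $e^0$ and $e^1$ be the ends whose labels have $0$ and $1$ there, respectively. If an edge $f$ contains $e^\rho$ and $\delta(f)=\delta(e)$, then $f^\rho=e^\rho$.

Let $r\coloneqq\lceil\log m\rceil$, and let $h\ge2$ be the least integer with $\binom{h-1}{\lfloor h/2\rfloor-1}\ge r$. This binomial coefficient is $\Theta(2^h/\sqrt h)$. Therefore
\begin{equation}\label{eq:h}
h=\log\log\log n+\tfrac12\log\log\log\log n+O(1).
\end{equation}
If $n\le2^{1024}$, then $r\le10$ and $h\le6$.

\begin{lemma}\label{lem:orders}
There are $h+8$ linear orders on $E$, two of which are reverses of each other, with the following property. For every edge $e=uv$ and all $f\in E(u)\setminus\{e\}$ and $g\in E(v)\setminus\{e\}$, one of the orders ranks $e$ above both $f$ and $g$.
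\end{lemma}
\begin{proof}
We may assume that $u=e^0$ and $v=e^1$. For each $(\alpha,\beta_0,\beta_1)\in\{-1,1\}^3$, order the edges $e'$ lexicographically by
\[
\big(\alpha\cdot\delta(e'),\ \beta_0\cdot(e')^0,\ \beta_1\cdot(e')^1\big).
\]
This gives eight orders, and negating all three signs reverses an order. The comparison of $e$ with $f$ is decided by $\beta_1$ if $\delta(f)=\delta(e)$, and by $\alpha$ otherwise. The comparison of $e$ with $g$ is decided by $\beta_0$ if $\delta(g)=\delta(e)$, and by $\alpha$ otherwise. If $\delta(e)\in\{\delta(f),\delta(g)\}$, then the two comparisons are decided by different signs, and one of the eight orders is as required.

For the remaining case, choose distinct subsets $A_1,\dots,A_r$ of $[h]$, each of size $\lfloor h/2\rfloor$ and containing $1$. Any two of them intersect, neither contains the other, and their union is not $[h]$. For $j\in[h]$, define $y_j\in\{0,1\}^r$ by $y_j(p)=1$ if and only if $j\in A_p$. Then any prescription of at most two coordinates is met by some $y_j$.

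Fix an injection $c\colon[m]\to\{0,1\}^r$. For each $j\in[h]$, order the edges $e'$ lexicographically by $c(\delta(e'))+y_j$ modulo $2$, with larger vectors ranked higher and equal vectors ranked arbitrarily. Suppose that $\delta(e)\notin\{\delta(f),\delta(g)\}$. Let $p$ and $p'$ be the first coordinates in which $c(\delta(e))$ differs from $c(\delta(f))$ and from $c(\delta(g))$, respectively. For some $j$, the vector $c(\delta(e))+y_j$ has $1$ in both $p$ and $p'$. The corresponding order ranks $e$ above $f$ and $g$.
\end{proof}

By Lemma~\ref{lem:path}, the priority rules defined by these orders form a complete list for ${\sf Weak}$. In view of Lemma~\ref{lem:weaklower} and \eqref{eq:h}, the next lemma finishes the proof of Theorem~\ref{thm:weak}.

\begin{lemma}\label{lem:Q}
Let $R_1,\dots,R_{h+8}$ be the priority rules from Lemma~\ref{lem:orders}, and let $I$ be an instance with ties. Then ${\bf Q}(I)=\bigcap_j{\bf Q}(R_j(I))$. For every $x$ in this set, no two support edges are tied at a vertex.
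\end{lemma}
\begin{proof}
Breaking ties can only enlarge the sets in \eqref{eq:stab}, so ${\bf Q}(I)$ is contained in the intersection. Let $x$ belong to the intersection. Let $\pi$ be one of the two mutually reverse orders, and let $e$ be a support edge. Apply (K2) to $e$ in the two corresponding strict instances, and subtract the equations. We find that, among the edges tied with $e$ at one of its ends, those above $e$ in $\pi$ have the same total value as those below $e$.

Suppose that some support edge is tied with another one, and let $e$ be the highest such edge in $\pi$. Then the first total is zero and the second is positive, which is impossible. This proves the last statement.

Now let $e$ be any edge. At each end of $e$, at most one support edge is tied with $e$. By Lemma~\ref{lem:orders}, some $R_j$ ranks $e$ above these edges at both ends. The left-hand side of \eqref{eq:stab} then has the same value in $I$ as in $R_j(I)$. Hence $x\in{\bf Q}(I)$.
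\end{proof}

\section{Proof of Theorem~\ref{thm:lp}}

We first prove (i). Let $I$ be an instance with ties, and let $x\in{\bf Q}(I)$. By \eqref{eq:deg}, inequality \eqref{eq:stab} for $e=uv$ can be rewritten as
\begin{equation}\label{eq:pair}
x(E[e\succsim_u]\setminus\{e\})+x(E[e\succsim_v])\le1 .
\end{equation}
Thus two consecutive turns of a walk have total weight at most $1$. Call a closed walk \emph{violated} if \eqref{eq:walk} fails for it. By pairing consecutive turns, we see that a violated closed walk has odd length and that all its turns have positive weight.

The plan is to shorten a violated walk to a cycle, so that only $O(n)$ ties matter. This cycle need not be dangerous, and a second lemma deals with that.

\begin{lemma}\label{lem:cycle}
Let $I$ be an instance with ties, and let $x\in{\bf Q}(I)$. If some closed walk is violated, then some closed walk without repeated vertices is violated.
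\end{lemma}
\begin{proof}
Take a shortest violated closed walk $(v_0,\dots,v_\ell)$, dangerous or not. Suppose that it visits $v$ twice. Since $\ell$ is odd, we may rotate the indices so that $v_i=v_j=v$, where $1\le i<j\le\ell$ and $j-i=2q$ is even. Deleting $e_{i+1},\dots,e_j$ leaves a closed walk of length $\ell-2q$, in which the turns numbered $i,\dots,j$ are replaced by the turn $(e_i,e_{j+1})$.

Since $\succ_v$ is a weak order, one of the sets $E[e_i\succsim_v]$ and $E[e_{j+1}\succsim_v]\setminus\{e_{j+1}\}$ contains the other. Hence $F_v(e_i,e_{j+1})$ equals one of them, and so it contains $F_v(e_i,e_{i+1})$ or $F_v(e_j,e_{j+1})$. The loss of weight is therefore at most the weight of $2q$ consecutive turns, which is at most $q$. The shorter walk is still violated, a contradiction.
\end{proof}

\begin{lemma}\label{lem:allwalks}
Let $J$ be a strict instance, and let $x\in{\bf P}(J)$. Then no closed walk is violated, whether or not it is dangerous.
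\end{lemma}
\begin{proof}
Let $f\succ_v e$ be support edges with no support edge between them in the order of $v$, and let $\theta\coloneqq x(E[e\succsim_v])=x(E[f\succ_v])$. We call $(v,\theta)$ a \emph{level}, and put ${\sf in}(v,\theta)\coloneqq e$ and ${\sf out}(v,\theta)\coloneqq f$. The level determines $e$ and $f$, and $0<\theta<1$. The turn $(e,f)$ is dangerous and has weight $\theta$.

For levels $(v,\theta)$ and $(v,\theta')$, a \emph{detour from $\theta$ to $\theta'$} is a walk from $v$ to $v$ of even length $2q>0$ with the following properties. It starts with ${\sf out}(v,\theta)$ and ends with ${\sf in}(v,\theta')$. Its $2q-1$ inner turns are dangerous, and their total weight is $q-\theta$.

\begin{claim}\label{cl:detour}
If $(v,\theta)$ and $(v,\theta')$ are levels with $\theta\ge\theta'$, then there is a detour from $\theta$ to $\theta'$.
\end{claim}
\begin{proof}
Let ${\sf out}(v,\theta)=vw$. By (K2), inequality \eqref{eq:pair} is tight for this edge, so $x(E[vw\succsim_w])=1-\theta<1$. Hence $(w,1-\theta)$ is a level with ${\sf in}(w,1-\theta)=vw$. The map $(v,\theta)\mapsto(w,1-\theta)$ is injective, so it permutes the levels. Iterate it a positive even number $2q$ of times, returning to $(v,\theta)$. The inner turns of the resulting walk are dangerous, with weights $1-\theta,\theta,\dots,1-\theta$. This is a detour $W_\theta$ from $\theta$ to $\theta$.

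Next let $\theta>\theta'$ be consecutive levels at $v$. Then ${\sf in}(v,\theta)={\sf out}(v,\theta')$. Call this edge $g=vz$. The walk $W_\theta$ ends with a step from $z$ to $v$, and $W_{\theta'}$ starts with a step from $v$ to $z$. Let their lengths be $2q$ and $2q'$. Delete these two steps and join the walks at $z$. The turns $({\sf in}(z,1-\theta),g)$ and $(g,{\sf out}(z,1-\theta'))$, of weights $1-\theta$ and $1-\theta'$, merge into one dangerous turn of weight $1-\theta$. The new walk has length $2(q+q'-1)$, and its inner turns have total weight
\[
(q-\theta)+(q'-\theta')-(1-\theta')=(q+q'-1)-\theta .
\]
It is therefore a detour from $\theta$ to $\theta'$.

Finally, a detour from $\theta$ to $\theta'$ followed by one from $\theta'$ to $\theta''$ is a detour from $\theta$ to $\theta''$, because the turn between them is dangerous and has weight $\theta'$. The claim follows by induction.
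\end{proof}

Suppose that there is a violated closed walk, and choose one with as few non-dangerous turns as possible. Since $x\in{\bf P}(J)$, it has a turn $(e,f)$ at some vertex $v$ with $e\succ_v f$. Put $\theta\coloneqq x(E[e\succsim_v])$ and $\theta'\coloneqq x(E[f\succ_v])$. The weight of this turn is $\theta'$, so $0<\theta'\le\theta$. The preceding turn also has positive weight, so \eqref{eq:pair} for $e$ gives $\theta<1$. It follows that $(v,\theta)$ and $(v,\theta')$ are levels, with ${\sf out}(v,\theta)\succ_v e$ and $f\succ_v{\sf in}(v,\theta')$.

Insert between $e$ and $f$ a detour of length $2q$ given by Claim~\ref{cl:detour}. The turn $(e,f)$ is replaced by dangerous turns of total weight $\theta+(q-\theta)+\theta'$. Thus both sides of \eqref{eq:walk} grow by $q$. The new walk is violated and has fewer non-dangerous turns, a contradiction.
\end{proof}

We also need the usual random construction of independent families (see, e.g., \cite{KS}).

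\begin{lemma}\label{lem:switch}
Consider $N$ switches, each with at most $c$ positions, and let $s\ge1$. There is a list of at most $c^s s\ln(cN+1)+1$ settings of all the switches such that every prescription of the positions of at most $s$ switches is met by one of them.
\end{lemma}
\begin{proof}
There are at most $(cN+1)^s$ prescriptions. Each is missed by $k$ independent uniform settings with probability at most $\exp(-k/c^s)$. The union bound is less than $1$ if $k>c^s s\ln(cN+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}(i)]
By Lemma~\ref{lem:switch}, there is a family $\mathcal S$ of $O(8^n n\log n)$ subsets of $E$ with the following property. For all disjoint $A,B\subseteq E$ with $|A|+|B|\le3n$, some $S\in\mathcal S$ contains $A$ and is disjoint from $B$. For each $S\in\mathcal S$, take a priority rule $R_S$ whose order ranks $S$ above $E\setminus S$. Our list consists of these rules and those of Lemma~\ref{lem:Q}.

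Let $R$ be any local rule. A walk that is dangerous in $R(I)$ is dangerous in $I$, and breaking ties can only shrink the sets $F_v(e,f)$. Together with ${\bf Q}(I)\subseteq{\bf Q}(R(I))$, this gives ${\bf P}(I)\subseteq{\bf P}(R(I))$.

Conversely, suppose that $x\in{\bf P}(R(I))$ for every rule $R$ in the list, but $x\notin{\bf P}(I)$. By Lemma~\ref{lem:Q}, we have $x\in{\bf Q}(I)$, and no two support edges are tied. By Lemma~\ref{lem:cycle}, some closed walk $C$ of length at most $n$ is violated in $I$. Let $A$ be the set of edges $e$ of $C$ with $x(e)=0$. Let $B$ be the set of support edges tied with an edge of $A$. Then $|A|\le n$ and $|B|\le2n$. Choose $S\in\mathcal S$ containing $A$ and disjoint from $B$.

Let $(e,f)$ be a turn of $C$ at $v$, and let $g$ be a support edge that belongs to $F_v(e,f)$ in $I$. If $g$ is tied with $e$ or with $f$, then that edge is in $A$ and $g$ is in $B$, so $R_S$ ranks $g$ below it. Hence $g$ also belongs to $F_v(e,f)$ in $R_S(I)$. Thus $C$ is violated in $R_S(I)$, contrary to Lemma~\ref{lem:allwalks}.
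\end{proof}

For (ii), let $N\ge3$ be the largest odd integer with $8N\le n$. Choose distinct vertices $w_{i,p}$ for $i\in\mathbb Z_N$ and $p\in\mathbb Z_8$. The edges $w_{i,p}w_{i,p+1}$ form $N$ cycles of length eight. The two \emph{links at $i$} are the edges
\[
w_{i,1}w_{i+1,7}\qquad\text{and}\qquad w_{i,4}w_{i+1,6},
\]
and their \emph{owners} are $w_{i,1}$ and $w_{i,4}$, respectively. Every vertex lies on at most one link.

Define an instance $I$ as follows. The unique first choice of $w_{i,p}$ is the edge to $w_{i,p+1}$. Next comes the edge to $w_{i,p-1}$, tied with the link containing $w_{i,p}$ if there is one. All other edges are tied last. The remaining $n-8N$ vertices have linear orders and form pairs of mutual first choices.

For $s\in\{0,1\}^{\mathbb Z_N}$, let $\mu_s$ consist of these pairs and the edges $w_{i,p}w_{i,p+1}$ with $p\equiv s_i\pmod 2$. An edge outside $\mu_s$ that is not a link has an end that strictly prefers its edge in $\mu_s$. So only links can weakly block $\mu_s$. The first link at $i$ does so exactly when $s_i=s_{i+1}=0$, and the second exactly when $s_i=s_{i+1}=1$.

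\begin{lemma}\label{lem:empty}
For every choice of the vertices $w_{i,p}$, we have ${\bf P}(I)=\emptyset$.
\end{lemma}
\begin{proof}
Suppose that $\mu$ is super-stable. The edge $w_{i,p-1}w_{i,p}$ is the first choice of $w_{i,p-1}$. Hence it belongs to $\mu$, or $w_{i,p}$ has a strictly better edge. In both cases, $w_{i,p}$ is matched along its cycle. Thus $\mu=\mu_s$ for some $s$, and $s_i\ne s_{i+1}$ for all $i$. This is impossible because $N$ is odd. The lemma follows from (K1).
\end{proof}

We say that a rule \emph{drops} a link if its owner $w_{i,p}$ ranks it below $w_{i,p}w_{i,p-1}$ under that rule.

\begin{lemma}\label{lem:drop}
Let $R_1,\dots,R_k$ be local rules with $k<(4/3)^N$. Then the vertices $w_{i,p}$ can be chosen so that each $R_j$ drops both links at some $i\in\mathbb Z_N$, which may depend on $j$.
\end{lemma}
\begin{proof}
Choose the injection $(i,p)\mapsto w_{i,p}$ uniformly at random, and fix a rule. The owner of a link and its order are determined by four of the chosen vertices, namely
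\[
(w_{i,0},w_{i,1},w_{i,2},w_{i+1,7})\qquad\text{or}\qquad(w_{i,3},w_{i,4},w_{i,5},w_{i+1,6}).
\]
These $2N$ quadruples are pairwise disjoint. Exchange the first and the last vertex of one quadruple. This changes no owner and no order of an owner, but it exchanges the roles of the two second choices of one owner. Since the rule is local, the exchange reverses whether that link is dropped, and it does not affect any other link.

It follows that all $2^{2N}$ sets of dropped links are equally likely. The probability that there is no $i$ at which both links are dropped is therefore $(3/4)^N$. The union bound over the $k$ rules proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}(ii)]
Since $N>n/8-2$, we can choose $I$ by Lemma~\ref{lem:drop}. Let $x$ be $1/2$ on the edges of the $N$ cycles, $1$ on the pairs of mutual first choices, and $0$ elsewhere. Fix $j$, and suppose that $R_j$ drops both links at $i$. There are two complementary vectors $s,s'$ whose entries alternate along $i+1,i+2,\dots,i+N$. In $I$, only links at $i$ weakly block $\mu_s$ or $\mu_{s'}$. These links are dropped, so both matchings are stable in $R_j(I)$. The vector $x$ is the average of their characteristic vectors, and hence $x\in{\bf P}(R_j(I))$ by (K1). Since $x$ does not depend on $j$, Lemma~\ref{lem:empty} finishes the proof.
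\end{proof}

\section{Proof of Theorem~\ref{thm:poset}}

Since ${\sf Semi}\subseteq{\sf Int}$, we have $t_{\sf Semi}(n)\le t_{\sf Int}(n)$. Thus (i) follows from the next two lemmas.

\begin{lemma}
$t_{\sf Semi}(n)\ge\log\log n-O(1)$.
\end{lemma}
\begin{proof}
Let $R_1,\dots,R_k$ be complete, and let $z$ be the vertex $n$. For $u<v<n$, let $\succ_{u,v}$ be the semiorder on $E(u)$ in which $uz$ has the interval $[2,3]$, $uv$ has $[1,2]$, and every other edge has $[0,1]$. Let $A(u,v)$ be the set of indices $j$ such that $R_j(u,\succ_{u,v})$ ranks $uv$ above $uz$.

Let $u<v<w<n$. Apply Lemma~\ref{lem:path}(c) to $(z,u,v,w)$ with the orders $\succ_{u,v}$ and $\succ_{v,w}$. We obtain $j\in A(u,v)$ such that $R_j$ ranks $uv$ above $vw$ at $v$. Since $vz\succ_{v,w}uv$, it also ranks $vz$ above $vw$. Hence $j\notin A(v,w)$. Lemma~\ref{lem:shift} gives $n-1\le D(k)$, and the bound follows from \eqref{eq:hansel}.
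\end{proof}

\begin{lemma}
$t_{\sf Int}(n)=O(\log\log n)$.
\end{lemma}
\begin{proof}
For each vertex and each interval order on its edges, fix a representation by intervals $[{\sf lo}(e),{\sf hi}(e)]$ whose endpoints are distinct integers in $[2n]$. We use $m$, $\delta(e)$, $e^0$, and $e^1$ from Section~\ref{sec:weak}.

Let $\lambda(e)\in\{0,\dots,m+1\}$ be the largest exponent such that $2^{\lambda(e)}$ divides an integer in the interval of $e$. This integer is unique, since an even multiple of $2^\lambda$ lies between any two odd multiples. Call it ${\sf mid}(e)$. If the intervals of $e$ and $f$ meet and $\lambda(e)=\lambda(f)$, then the same argument for their union gives ${\sf mid}(e)={\sf mid}(f)$.

We introduce $3m+6$ switches:
\[
\alpha_i\in\{0,1\},\qquad \beta_\rho\in\{-1,1\},\qquad \gamma_{\rho,\lambda}\in\{{\sf lo},{\sf mid},{\sf hi}\},
\]
where $i\in[m]$, $\rho\in\{0,1\}$, and $0\le\lambda\le m+1$. A setting defines a local rule as follows. Let $e=uv$ with $u=e^\rho$. Using its own representation, $u$ places $e$ at the point ${\sf lo}(e)$ if $\alpha_{\delta(e)}=0$, and at the point $\gamma_{\rho,\lambda(e)}(e)$ otherwise. It prefers edges placed at larger points. Among edges at the same point, it prefers larger values of $\beta_\rho\cdot v$, and these values are distinct. Every edge is placed inside its interval, so the result is a linear extension.

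Consider the data in Lemma~\ref{lem:path}(c), and put $e=uv$. Prescribe $\alpha_{\delta(e)}=1$. Let $u=e^\rho$ and $f=ua$. If $e\succ_u f$, then $u$ always ranks $e$ above $f$. Otherwise the two intervals meet, and so ${\sf hi}(e)>{\sf lo}(f)$. The following prescriptions then make $u$ rank $e$ above $f$.
\begin{itemize}
\item If $\delta(f)\ne\delta(e)$, set $\alpha_{\delta(f)}=0$ and $\gamma_{\rho,\lambda(e)}={\sf hi}$.
\item If $\delta(f)=\delta(e)$ and $\lambda(f)\ne\lambda(e)$, set $\gamma_{\rho,\lambda(f)}={\sf lo}$ and $\gamma_{\rho,\lambda(e)}={\sf hi}$.
\item If $\delta(f)=\delta(e)$ and $\lambda(f)=\lambda(e)$, set $\gamma_{\rho,\lambda(e)}={\sf mid}$, and choose $\beta_\rho$ with $\beta_\rho\cdot v>\beta_\rho\cdot a$.
\end{itemize}
The last two cases use $u=f^\rho$. Do the same at $v=e^{1-\rho}$ for the edge $vb$. The two ends use different switches $\beta$ and $\gamma$, and a switch $\alpha_i$ with $i\ne\delta(e)$ is only ever set to $0$. Hence we obtain a consistent prescription of at most five switches. By Lemma~\ref{lem:switch}, some list of $O(\log m)$ settings meets all such prescriptions. By Lemma~\ref{lem:path}, the corresponding rules are complete.
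\end{proof}

The two remaining lower bounds use the following variant of the standard example of dimension theory. Let $v\in V$, let $Z\subseteq V\setminus\{v\}$ with $|Z|\ge2$, and let $\varphi\colon V\setminus(Z\cup\{v\})\to Z$. The partial order $B_v(Z,\varphi)$ on $E(v)$ has exactly the relations
\[
vz\succ vw\qquad(z\in Z,\ w\notin Z\cup\{v\},\ z\ne\varphi(w)).
\]
The \emph{bottom} of a linear extension is the vertex $z\in Z$ for which $vz$ is ranked lowest.

\begin{lemma}\label{lem:standard}
The order $B_v(Z,\varphi)$ has dimension at most $|Z|$. A linear extension that ranks $vw$ above $v\varphi(w)$ has bottom $\varphi(w)$.
\end{lemma}
\begin{proof}
For each $z\in Z$, rank the neighbors of $v$ from best to worst as follows: $Z\setminus\{z\}$, then $\varphi^{-1}(z)$ in increasing order, then $z$, and then the rest in decreasing order. These $|Z|$ orders extend $B_v(Z,\varphi)$, and every incomparable pair occurs in both directions. The second statement holds because $vz\succ vw$ for all $z\in Z\setminus\{\varphi(w)\}$.
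\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poset}(ii)]
By the theorem of Gargano, K\"orner, and Vaccaro on qualitatively independent partitions~\cite{GKV}, for fixed $d$ there is a matrix $M\in[d]^{k\times n}$ with $k=(d/2+o(1))\log n$ in which every two columns show all $d^2$ ordered pairs of symbols. For each vertex $v$ and each order in ${\sf Dim}_d$ on $E(v)$, fix $d$ linear orders having it as their intersection. Let $R_j$ select the one numbered $M(j,v)$. In Lemma~\ref{lem:path}(c), one of the $d$ orders at $u$ ranks $uv$ above $ua$, and one of those at $v$ ranks $uv$ above $vb$. Some row of $M$ selects both. This proves the upper bound.

For the lower bound, let $n$ be large. Fix $Z\subseteq V$ with $|Z|=d$, and put $W\coloneqq V\setminus Z$ and $s\coloneqq\lceil4d^2\ln n\rceil+1$.

\begin{claim}\label{cl:random}
There are maps $\varphi_v\colon W\setminus\{v\}\to Z$ for $v\in W$ such that, for all $z,z'\in Z$, every subset of $W$ of size $s$ contains distinct $u,v$ with $\varphi_u(v)=z$ and $\varphi_v(u)=z'$.
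\end{claim}
\begin{proof}
Choose all values independently and uniformly. The probability of failure is at most $d^2n^s\exp(-\binom s2/d^2)\le d^2n^{-s}<1$.
\end{proof}

Let $R_1,\dots,R_k$ be complete, and give each $v\in W$ the order $B_v(Z,\varphi_v)$. Let $T_v(z)$ be the set of indices $j$ for which the extension chosen by $R_j$ at $v$ has bottom $z$. For each $v$, these $d$ sets partition $[k]$. As in~\cite{PT}, we look at the two smallest parts, which have total size at most $2k/d$. There are distinct $z,z'\in Z$ such that $|T_v(z)|+|T_v(z')|\le2k/d$ for at least $(n-d)/d^2$ vertices $v$.

For $J\subseteq[k]$, call $v$ \emph{good} if $T_v(z)\subseteq J$ and $T_v(z')\cap J=\emptyset$. Averaging over all $J$, we find one with at least $2^{-2k/d}(n-d)/d^2$ good vertices. Suppose that there are $s$ good vertices. Choose $u,v$ among them by Claim~\ref{cl:random}. Lemma~\ref{lem:path}(c) for $(z,u,v,z')$ and Lemma~\ref{lem:standard} give an index in $T_u(z)\cap T_v(z')$. This is impossible for good vertices. Hence $2^{-2k/d}(n-d)/d^2<s$, which gives $k\ge\frac d2(\log n-\log\log n)-O(1)$.
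\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poset}(iii)]
Since $n$ is even, $E$ is a union of matchings $\mu_1,\dots,\mu_{n-1}$. Under $R_j$, let $v$ list first the edges that it strictly prefers to $\mu_j(v)$, then $\mu_j(v)$, and then the other edges, following a linear extension within each group. The result extends $\succ_v$. Lemma~\ref{lem:path}(c) holds with the index $j$ such that $uv\in\mu_j$. This proves the upper bound.

For the lower bound, let $n$ be large, and let $R_1,\dots,R_k$ be complete. Put $p\coloneqq\lceil n^{4/5}\rceil$ and $q\coloneqq\lceil n/p\rceil$. Partition $V$ into $Z,Z',W$ with $|Z|=|Z'|=p$.

For each $v\in W$, divide $W\setminus\{v\}$ into at most $q$ blocks of size at most $p$. For each block, choose a map $V\setminus(Z\cup\{v\})\to Z$ that is injective on the block. Let $\varphi_{v,u}$ be the map chosen for the block containing $u$. Let $T(v,u)$ be the set of indices $j$ such that the extension of $B_v(Z,\varphi_{v,u})$ chosen by $R_j$ has bottom $\varphi_{v,u}(u)$. As $u$ ranges over one block, these sets are disjoint. Hence $\sum_u|T(v,u)|\le kq$ for every $v$. By averaging, we can fix $u\in W$ such that the sets $X_j\coloneqq\{v\in W\setminus\{u\}\mid j\in T(v,u)\}$ satisfy
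\[
\sum_{j\in[k]}|X_j|\le kq .
\]

Let $\psi\colon V\setminus(Z'\cup\{u\})\to Z'$ be any map. Give $u$ the order $B_u(Z',\psi)$, and let $z_j$ be the bottom of its extension under $R_j$. For $v\in W\setminus\{u\}$, apply Lemma~\ref{lem:path}(c) to $(\psi(v),u,v,\varphi_{v,u}(u))$, with the order $B_v(Z,\varphi_{v,u})$ at $v$. By Lemma~\ref{lem:standard}, there is $j$ with $v\in X_j$ and $\psi(v)=z_j$. Therefore
\[
|W|-1\le\sum_{j\in[k]}L_j,\qquad\text{where }L_j\coloneqq\max_{z\in Z'}|X_j\cap\psi^{-1}(z)| .
\]
Let $Y_j$ be the number of ordered pairs of distinct vertices of $X_j$ with the same image under $\psi$. Then $L_j(L_j-1)\le Y_j$, and so $L_j\le1+\sqrt{Y_j}$. For a uniformly random $\psi$, we have $\mathbb E\sqrt{Y_j}\le\sqrt{\mathbb EY_j}\le|X_j|/\sqrt p$. Taking expectations gives
\[
n-2p-1\le k\,(1+q/\sqrt p).
\]
Since $q/\sqrt p=O(n^{-1/5})$, we conclude that $k\ge n-O(n^{4/5})$.
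\end{proof}

\end{document}
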